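\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Five classes of monotone linear relations:\\ maximal extensions and adjoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classification of linear relations by para-, strict, $3$-cyclic, maximal and
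$3^*$-monotonicity is strengthened by determining which of these classes can be kept in a
maximal monotone extension. In Hilbert space, one inequality is shown to be necessary and
sufficient for the existence of a linear extension that is both maximal monotone and
$3^*$-monotone. Every infinite dimensional Banach space carries a closed $3^*$-monotone
linear relation with no such extension, linear or not. The classification is also carried
out in each Banach space for every order of cyclic monotonicity, and $3^*$-monotonicity is
found to be the only one of the five properties that a maximal monotone linear relation in
Hilbert space need not share with its adjoint.
\end{abstract}

\section{Introduction}

An operator $T:X\to 2^{X^*}$ on a real Banach space $X$ is \emph{monotone} if
\[
  \ip{x-y}{x^*-y^*}\ge 0 \qquad\text{for all } (x,x^*),(y,y^*)\in\gra T,
\]
and \emph{maximal monotone} if, in addition, no monotone operator has a larger graph. It
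is a \emph{linear relation} if its graph is a linear subspace of $X\times X^*$. Results on
inclusions and variational inequalities often require maximality together with one of the
properties below. Maximality can always be reached by enlarging the graph, but the other
property may be lost on the way.

\begin{definition}[paramonotone, strictly monotone]
A monotone operator $T$ is \emph{paramonotone} if, whenever $(x,x^*),(y,y^*)\in\gra T$ and
$\ip{x-y}{x^*-y^*}=0$, both $(x,y^*)$ and $(y,x^*)$ lie in $\gra T$. It is \emph{strictly
monotone} if the same hypothesis forces $x=y$.
\end{definition}

Paramonotonicity is used to prove the convergence of methods for variational inequalities
\cite{CIZ}, and strict monotonicity makes their solutions unique.

\begin{definition}[$3^*$-monotone]
A monotone operator $T$ is \emph{$3^*$-monotone}, or \emph{rectangular}, if
\begin{equation}\label{e:3star}
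  \sup_{(y,y^*)\in\gra T}\ip{z-y}{y^*-x^*}<+\infty
  \qquad\text{for all } z\in\dom T,\ x^*\in\ran T .
\end{equation}
\end{definition}

This is the hypothesis of the Br\'ezis--Haraux theorem on the range of a sum \cite{BH}.
The same paper shows that a bounded monotone linear operator $A$ on a Hilbert space
satisfies it exactly when $\ip{x}{Ax}\ge\alpha\|Ax\|^2$ for some $\alpha>0$ and all $x$.

\begin{definition}[$n$-cyclic monotone, order]
For $n\ge2$, $T$ is \emph{$n$-cyclic monotone} if
$\sum_{i=1}^n\ip{x_i-x_{i+1}}{x_i^*}\ge0$ for all $(x_i,x_i^*)\in\gra T$, where
$x_{n+1}=x_1$. The \emph{order} of a monotone operator is the supremum of these $n$, an
element of $\{2,3,\ldots,\infty\}$.
\end{definition}

A nonlinear operator can be maximal among $3$-cyclic monotone operators without being
maximal monotone \cite{BBBRW}. For linear operators, $n$-cyclic monotonicity is a sector
condition on the numerical range \cite{Asplund}, and for $n\ge3$ the Friedrichs extension
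\cite{Kato} is available. That construction does not apply to general $3^*$-monotone
operators.

\begin{definition}[code, \cite{Edwards}]
The \emph{code} of a monotone operator is the string of five binary digits that records,
in this order, whether it is paramonotone (PM), strictly monotone (SM), $3$-cyclic monotone
(3CM), maximal monotone (MM) and $3^*$-monotone (3*).
\end{definition}

Edwards \cite{Edwards} found all codes of linear operators with full domain on $\RR^2$, on
$\RR^n$ and on Hilbert space. The thesis \cite{Thesis} continues that classification, still
in Hilbert space, to linear relations and to nonlinear operators. Bauschke, Wang and Yao
\cite{BWY} compared paramonotonicity and $3^*$-monotonicity in Banach space. As for
extensions, Edwards showed that a $3^*$-monotone linear relation has an extension that is
$3^*$-monotone and paramonotone \cite[Corollary~5.6]{Edwards}, but this extension need not
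be maximal monotone. Maximal monotone linear extensions in $\RR^n$ are described in
\cite{WY}.

The known classifications say which of the other four classes can occur together with
maximality. We determine, for a given linear relation $A$, which of them can be made to
occur together with maximality by extending $A$. The main result, Theorem~\ref{t:main}, is
that a monotone linear relation $A$ on a Hilbert space has a maximal monotone and
$3^*$-monotone linear extension if and only if there is a $C\ge0$ such that
\begin{equation}\label{e:E}\tag{E}
  \ip{y}{x^*}\le\tfrac14\ip{x+y}{x^*+y^*}+C\,\|y+x^*\|\,\ip{x-y}{x^*-y^*}^{1/2}
\end{equation}
for all $(x,x^*),(y,y^*)\in\gra A$. The extension can also be made strictly monotone if and
only if, in addition,
\begin{equation}\label{e:S}\tag{S}
  (x_n,x_n^*)\in\gra A,\quad x_n\to x,\quad \ip{x_n}{x_n^*}\to0
  \qquad\Longrightarrow\qquad x=0 .
\end{equation}
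No boundedness, closedness or density is assumed.

Section~\ref{s:prelim} collects the tools. In Section~\ref{s:classes} we find the codes
and orders that occur on each Banach space (Table~\ref{table:codes}). In view of
\cite{Edwards,Thesis}, no novelty is claimed for the list of codes in Hilbert space.
Section~\ref{s:ext} proves the main result and combines it with two classical
constructions to cover all combinations of classes (Table~\ref{table:ext}).
Section~\ref{s:lost} shows that $3^*$-monotonicity of $A$ itself is not enough, even if
$A$ is closed and nonlinear extensions are allowed. Exactly four codes admit a closed
linear relation that loses a class in every maximal monotone extension.
Section~\ref{s:adj} treats adjoints, and shows that the assumption of a closed domain
cannot be removed from \cite[Corollary~4.2]{BWY}.

Throughout, $X$ is a real Banach space and graphs are nonempty. A Hilbert space is
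identified with its dual. An operator is \emph{closed} if its graph is norm closed, and
$M$ is an \emph{extension} of $T$ if $\gra T\subset\gra M$, with equality allowed. A point
is \emph{monotonically related} to $T$ if adding it to $\gra T$ leaves a monotone set.

\section{Preliminaries}\label{s:prelim}

For $g=(x,x^*)$ and $k=(y,y^*)$ in $X\times X^*$, put
\begin{align*}
  q(g)&:=\ip{x}{x^*}, & \omega(g,k)&:=\ip{x}{y^*}-\ip{y}{x^*},\\
  \mu(g,k)&:=(x-y,\;x^*+y^*), & \Delta(g,k)&:=q(\mu(g,k))-q(g)=\omega(g,k)-q(k).
\end{align*}
Thus $\mu(g,k)$ joins the first component of $g-k$ to the second component of $g+k$.
Expanding both sides shows that, for every $m\in X\times X^*$,
\begin{equation}\label{e:key}
  q\bigl(m-\mu(g,k)\bigr)=\Delta(g,k)+q(m-g)-\omega(m,k).
\end{equation}

Let $A$ be a monotone linear relation. Then $q$ is a nonnegative quadratic form on
$\gra A$, so $|k|_q:=q(k)^{1/2}$ is a seminorm there, and
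\begin{equation}\label{e:CS}
  |\ip{x}{y^*}+\ip{y}{x^*}|\le2|g|_q|k|_q\qquad(g,k\in\gra A).
\end{equation}
Let $N_A$ be the subspace $\{k\in\gra A:q(k)=0\}$. By linearity, $A$ is paramonotone if and
only if $(y,0)\in N_A$ for all $(y,y^*)\in N_A$, and strictly monotone if and only if $y=0$
for all $(y,y^*)\in N_A$. We call a linear functional on $\gra A$ \emph{$q$-bounded} if it
is dominated by a multiple of $|\cdot|_q$. The following is a variant of
\cite[Lemma~4.1]{BWY}.

\begin{proposition}\label{p:qb}
Let $A$ be a monotone linear relation. For $g=(x,x^*)$, consider the three functionals
$\ip{x}{y^*}$, $\ip{y}{x^*}$ and $\omega(g,k)$ of $k=(y,y^*)\in\gra A$.
\begin{enumerate}
\item[(i)] If $g$ lies in the graph of a $3^*$-monotone extension of $A$, linear or not,
  then all three are $q$-bounded.
\item[(ii)] If one of them is $q$-bounded for each $g\in\gra A$, then $A$ is
  $3^*$-monotone.
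\end{enumerate}
\end{proposition}
\begin{proof}
(i) The graph of the extension contains $(0,0)$, so \eqref{e:3star} applies to the pairs
$(x,0)$ and $(0,x^*)$. Hence each of the first two functionals $\ell$ satisfies
$\ell(k)-q(k)\le C$ on $\gra A$ for some $C$. Scaling $k$ gives $\ell(k)^2\le4Cq(k)$. The
third functional is their difference.

(ii) By \eqref{e:CS}, all three are $q$-bounded. For $z\in\dom A$ and $x^*\in\ran A$, the
expression in \eqref{e:3star} equals $\ip{z}{y^*}+\ip{y}{x^*}-q(k)-\ip{z}{x^*}$, and is
therefore bounded above.
\end{proof}

If $A$ is $3$-cyclic monotone, the cycle $k,g,0$ gives $\ip{x}{y^*}\le q(g)+q(k)$, and by
scaling
\begin{equation}\label{e:sector}
  |\ip{x}{y^*}|\le2|g|_q|k|_q\qquad(g,k\in\gra A).
\end{equation}
If $\omega$ vanishes on $\gra A$, then $A$ has order $\infty$, because the cyclic sum for
$g_1,\ldots,g_n$ equals $\frac12\sum_i q(g_i-g_{i+1})$.

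\begin{fact}[{\cite{Edwards}, \cite[Proposition~4.5]{BWY}}]\label{f:impl}
For monotone linear relations, SM implies PM, 3CM implies 3*, and MM and 3* together
imply PM.
\end{fact}

The next fact is proved in \cite[Section~3]{Edwards} by arguments that use only the
pairing, and so it holds in Banach space.

\begin{fact}\label{f:prod}
The code of a product $T_1\times T_2$ of monotone operators is the digitwise minimum of
their codes, and its order is the minimum of their orders.
\end{fact}

In Hilbert space, the \emph{adjoint} $A^*$ of a linear relation $A$ has as its graph the
pairs $(y,y^*)$ such that $\ip{y}{x^*}=\ip{x}{y^*}$ for all $(x,x^*)\in\gra A$. If $A$ is
closed, then $A^{**}=A$. Every maximal monotone operator is closed.

\begin{fact}[\cite{Minty}, \cite{BB}]\label{f:minty}
On a Hilbert space, a monotone operator $T$ is maximal monotone if and only if
$\ran(\Id+T)=X$, and the adjoint of a maximal monotone linear relation is maximal monotone.
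\end{fact}

Our infinite dimensional examples use the following coordinates. Every infinite
dimensional Banach space contains a normalized basic sequence $(e_i)$
\cite[Section~1.4]{AK}. Let $Y$ be its closed span, and let $e_i^*\in X^*$ be uniformly
bounded extensions of the coordinate functionals. For $x\in Y$ and $x^*\in X^*$, the
coordinates $x_i:=\ip{x}{e_i^*}$ and $x_i^*:=\ip{e_i}{x^*}$ are bounded, and
\begin{equation}\label{e:coord}
  \ip{x}{x^*}=\sum_i x_ix_i^* .
\end{equation}
A point specified by absolutely summable coordinates always means
$(\sum_i x_ie_i,\sum_i x_i^*e_i^*)$.

\section{Monotone classes of linear relations in Banach space}\label{s:classes}

We begin with a pair of relations that will be used again in Section~\ref{s:adj}.

\begin{example}\label{ex:AB}
Let $\dim X=\infty$, and group the coordinates into consecutive triples
$\mathbf x_n,\mathbf x_n^*\in\RR^3$, $n\ge1$. Put
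\[
  K_n:=\begin{bmatrix}1&-n^3&-n^3\\ n^3&1&-1\\ n^3&1&1\end{bmatrix},\qquad
  D_n:=\begin{bmatrix}n^7&0&0\\0&n&0\\0&0&n^{-7}\end{bmatrix},\qquad
  A_n:=D_n^{-1}K_nD_n^{-1}.
\]
Let $\gra A:=\{(x,x^*)\in Y\times X^*:\mathbf x_n^*=A_n\mathbf x_n\text{ for all }n\}$, and
define $B$ in the same way from the transposes $A_n^{\top}$. Then $A$ has code $11011$ and
$B$ has code $11010$.
\end{example}
\begin{proof}
The symmetric part of $K_n$ is the identity, so
$\ip{x}{x^*}=\sum_n\|D_n^{-1}\mathbf x_n\|^2$ on both graphs. Hence $A$ and $B$ are
strictly monotone. The entries $\pm n^3$ show that \eqref{e:sector} fails for both, so
neither is $3$-cyclic monotone.

Let $(v,v^*)$ be monotonically related to $A$. Since $\{0\}\times Y^\perp\subset\gra A$, we
have $v\in Y$. Suppose that $\mathbf v_j^*\ne A_j\mathbf v_j$ for some $j$. As $A_j$ is
maximal monotone on $\RR^3$, there is an $\mathbf x_j$ with
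$\ip{\mathbf v_j-\mathbf x_j}{\mathbf v_j^*-A_j\mathbf x_j}=-\varepsilon<0$. For $N\ge j$,
take $\mathbf x_n=\mathbf v_n$ for the other $n\le N$, and $\mathbf x_n=0$ for $n>N$. The
resulting point of $\gra A$ gives
$0\le-\varepsilon+\sum_{n>N}\ip{\mathbf v_n}{\mathbf v_n^*}$, which is false for large $N$
by \eqref{e:coord}. So $A$ is maximal monotone, and the same proof applies to $B$.

Fix $(x,x^*)\in\gra A$. In the $n$th block write $\xi=D_n^{-1}\mathbf x_n$ and
$\eta=D_n\mathbf x_n^*=K_n\xi$. Because the coordinates are bounded,
$\xi_1=O(n^{-7})$, $\xi_2=O(n^{-1})$ and $\eta_3=O(n^{-7})$. Therefore
$\xi_2+\xi_3=\eta_3-n^3\xi_1=O(n^{-4})$, and
\[
  \eta_1=\xi_1-n^3(\xi_2+\xi_3)=O(n^{-1}),\qquad
  \eta_2=n^3\xi_1+2\xi_2-(\xi_2+\xi_3)=O(n^{-1}).
\]
Thus $\sum_n\|D_n\mathbf x_n^*\|^2<\infty$, and
$\ip{y}{x^*}=\sum_n\ip{D_n^{-1}\mathbf y_n}{D_n\mathbf x_n^*}$ is a $q$-bounded functional
of $(y,y^*)\in\gra A$. By Proposition~\ref{p:qb}, $A$ is $3^*$-monotone.

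Finally, the summable coordinates $\mathbf x_n=(0,n^{-2},n^{-10})$ and
$\mathbf x_n^*=(2n^{-7},2n^{-4},0)$ define a point of $\gra B$. Let $k=(y,y^*)\in\gra B$
have $D_n^{-1}\mathbf y_n=(1,0,0)$ for $n\le N$ and $\mathbf y_n=0$ for $n>N$. Then
$\ip{y}{x^*}=2N$ while $|k|_q=\sqrt N$. By Proposition~\ref{p:qb}, $B$ is not
$3^*$-monotone.
\end{proof}

The other building blocks are elementary. The following four have order $\infty$:
\begin{itemize}
\item the relation with graph $\{0\}\times X^*$ on any space $X$, with code $11111$;
\item the zero operator $\mathbf 0$ on $\RR$, with code $10111$;
\item the relation $O$ on $\RR$ with graph $\{(0,0)\}$, with code $11101$;
\item the relation $P$ on $\RR^2$ with graph $\{((t,0),(0,t)):t\in\RR\}$, with code $00101$.
\end{itemize}
The rotation $R_\theta$ of $\RR^2$, $0\le\theta\le\pi/2$, is $n$-cyclic monotone exactly
when $\theta\le\pi/n$ \cite{Asplund,BBBRW}. For $n\ge3$, $R_{\pi/n}$ has code $11111$ and
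order $n$. The rotation $R:=R_{2\pi/5}$ has code $11011$, and $R_{\pi/2}$ has code $00010$
\cite[Section~6]{Edwards}.

\begin{theorem}\label{t:codes}
A Banach space $X$ carries a monotone linear relation with a given code if and only if the
code appears in Table~\ref{table:codes} and $\dim X\ge d$. For each of the first five
codes, order $\infty$ occurs if and only if $\dim X\ge d$, and a given finite order $n\ge3$
occurs if and only if $\dim X\ge d+2$. The relation can always be chosen closed.
\end{theorem}
\begin{proof}
Fact~\ref{f:impl} excludes the sixteen codes not listed. For existence, split off from $X$
a finite dimensional subspace with closed complement $W$. Use Fact~\ref{f:prod} and the
examples in the table, placing $B$ on $W$ in the last four rows and $\{0\}\times W^*$
otherwise. For order $n$, add the factor $R_{\pi/n}$.

For the lower bounds, let $\dim X<\infty$ and give $X$ an inner product. The map
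$(x,x^*)\mapsto x+x^*$ is injective on $\gra A$. By Fact~\ref{f:minty},
$\dim\gra A\le\dim X$, and the inequality is strict unless $A$ is maximal monotone.

Suppose that $A$ is $3^*$-monotone. If $A$ is not strictly monotone, then $\dim N_A\ge1$.
By Proposition~\ref{p:qb}, $\omega$ induces an alternating form on $(\gra A)/N_A$. If the
order is finite, this form is nonzero, so the quotient has dimension at least $2$. Adding
these contributions gives all the bounds for the first ten rows.

Suppose that $A$ is not $3^*$-monotone. Then $\omega\ne0$ on $\gra A$, so
$\dim\gra A\ge2$, which gives the next two rows. Moreover $A$ is not paramonotone.
Otherwise \eqref{e:CS}, applied to $(y,0)\in N_A$, would show that each functional
$\ip{y}{x^*}$ with $x^*\in\ran A$ vanishes on $N_A$. In finite dimensions such a functional
is $q$-bounded, contrary to Proposition~\ref{p:qb}(ii). So the last four rows require
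$\dim X=\infty$.
\end{proof}

\begin{table}[!ht]
\caption{Codes of monotone linear relations, and the least dimension $d$ in which each
occurs.}
\label{table:codes}
\centering
\begin{tabular}{ccccc|c|l}
PM&SM&3CM&MM&3*&$d$&Example\\ \hline
1&1&1&1&1&0&$\{0\}\times X^*$\\
1&0&1&1&1&1&$\mathbf 0$\\
1&1&1&0&1&1&$O$\\
1&0&1&0&1&2&$\mathbf 0\times O$\\
0&0&1&0&1&2&$P$\\ \hline
1&1&0&1&1&2&$R$\\
1&0&0&1&1&3&$R\times\mathbf 0$\\
1&1&0&0&1&3&$R\times O$\\
1&0&0&0&1&4&$R\times\mathbf 0\times O$\\
0&0&0&0&1&4&$R\times P$\\ \hline
0&0&0&1&0&2&$R_{\pi/2}$\\
0&0&0&0&0&3&$R_{\pi/2}\times O$\\ \hline
1&1&0&1&0&$\infty$&$B$\\
1&0&0&1&0&$\infty$&$B\times\mathbf 0$\\
1&1&0&0&0&$\infty$&$B\times O$\\
1&0&0&0&0&$\infty$&$B\times\mathbf 0\times O$\\ \hline
\end{tabular}
\end{table}

\section{Monotone classes of maximal extensions}\label{s:ext}

In this section $X$ is a Hilbert space and $A$ is a monotone linear relation on $X$.

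\begin{theorem}\label{t:main}
The relation $A$ has a linear extension that is maximal monotone and $3^*$-monotone if and
only if \eqref{e:E} holds for some $C\ge0$. It has such an extension that is also strictly
monotone if and only if, in addition, \eqref{e:S} holds.
\end{theorem}

Write $\sigma(x,x^*):=x+x^*$ and $\tau(x,x^*):=x-x^*$, so that
\begin{equation}\label{e:polar}
  4q(m)=\|\sigma m\|^2-\|\tau m\|^2\qquad(m\in X\times X).
\end{equation}
Taking $(x,x^*)=g+k$ and $(y,y^*)=g-k$, and renaming the constant, \eqref{e:E} becomes
\begin{equation}\label{e:E2}
  \Delta(g,k)\le C\,\|\sigma\mu(g,k)\|\,|k|_q\qquad(g,k\in\gra A).
\end{equation}
We first show how a scalar inequality of this kind produces a linear extension. That
construction is then applied twice, and the two extensions are averaged.

\subsection{Extensions from quadratic forms}

A seminorm is \emph{Hilbertian} if its square is a quadratic form. The choice of basis in
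the next proof is the one used by Fuchs and Caves for the fidelity of two quantum states
\cite[Section~2]{FC}.

\begin{proposition}\label{p:HB}
Let $p_1,p_2$ be Hilbertian seminorms on a real vector space $E$, and let $\Theta$ be a
quadratic form with $\Theta(f)\le p_1(f)p_2(f)$ for all $f\in E$. Then there is a bilinear
form $s$ on $E$ such that
\[
  |s(f,f')|\le p_1(f)p_2(f')\quad\text{and}\quad\Theta(f)\le s(f,f)\qquad(f,f'\in E).
\]
\end{proposition}
\begin{proof}
The set $\mathcal S$ of bilinear forms satisfying the first inequality is convex, and is
compact for pointwise convergence. Suppose that none of them satisfies the second. By
compactness there are $f_1,\ldots,f_N$ such that the compact convex set
$\{(s(f_i,f_i)-\Theta(f_i))_{i}:s\in\mathcal S\}$ misses $[0,\infty[^N$. Strict separation
gives weights $\lambda_i\ge0$, and after replacing $f_i$ by $\sqrt{\lambda_i}f_i$ we have
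\begin{equation}\label{e:sep}
  \sum_i s(f_i,f_i)<\sum_i\Theta(f_i)\qquad\text{for all } s\in\mathcal S .
\end{equation}

For $t\in\RR^N$ put $f_t:=\sum_i t_if_i$. Choose a symmetric matrix $Q$ and positive
semidefinite matrices $L_1,L_2$ with $\Theta(f_t)=\ip{t}{Qt}$ and $p_r(f_t)=\|L_rt\|$. We
claim that the inequality $\ip{t}{Qt}\le\|L_1t\|\|L_2t\|$ implies
\begin{equation}\label{e:trace}
  \tr Q\le\tr\,(L_1L_2^2L_1)^{1/2}.
\end{equation}
Replacing $L_r$ by $L_r+\varepsilon\Id$ and letting $\varepsilon\to0^+$, it suffices to
treat invertible $L_1,L_2$. The positive definite matrix
$H:=L_1^{-1}(L_1L_2^2L_1)^{1/2}L_1^{-1}$ satisfies $HL_1^2H=L_2^2$. Let $(v_j)$ be an
orthonormal basis with $Hv_j=\alpha_jv_j$. Then $\|L_2v_j\|=\alpha_j\|L_1v_j\|$, so
\[
  \tr Q\le\sum_j\alpha_j\|L_1v_j\|^2=\tr(L_1HL_1),
\]
which is \eqref{e:trace}.

By the polar decomposition, $UL_2L_1=(L_1L_2^2L_1)^{1/2}$ for an orthogonal matrix $U$. Put
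$s(f_t,f_{t'}):=\ip{L_1t}{UL_2t'}$. This is well defined and bounded by
$p_1(f_t)p_2(f_{t'})$. It extends to a member of $\mathcal S$: in the Hilbert spaces
associated with $p_1$ and $p_2$, first project each argument orthogonally onto the image of
the span of the $f_i$. Now
$\sum_i s(f_i,f_i)=\tr(UL_2L_1)\ge\tr Q=\sum_i\Theta(f_i)$, contradicting \eqref{e:sep}.
\end{proof}

Suppose that a linear map $m:X\to X\times X$ satisfies
\begin{equation}\label{e:param}
  \sigma m(w)=w,\qquad q(m(w)-g)\ge0\qquad(w\in X,\ g\in\gra A).
\end{equation}
Its range is then the graph of a linear relation that is monotone (take $g=0$), and maximal
monotone by Fact~\ref{f:minty}. Every $g\in\gra A$ is monotonically related to it, so it
extends $A$. To produce such maps, define for $L\ge0$, $w\in X$ and $g,k\in\gra A$
\[
  \Psi_L(w,g,k):=\tfrac14\|w-\sigma\mu(g,k)\|^2-\Delta(g,k)+L\|w\|\,|k|_q .
\]

\begin{proposition}\label{p:select}
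Let $\beta$ be a nonnegative quadratic form on $X$ such that $\beta(w)\le\Psi_L(w,g,k)$ for
all $w\in X$ and $g,k\in\gra A$. Then there is a linear map $m:X\to X\times X$ such that,
for all these $w,g,k$,
\[
  \sigma m(w)=w,\qquad q(m(w)-g)\ge\beta(w),\qquad|\omega(m(w),k)|\le L\|w\|\,|k|_q .
\]
\end{proposition}
\begin{proof}
Abbreviate $\mu=\mu(g,k)$, which is linear in $(g,k)$. On $E:=X\times\gra A\times\gra A$,
apply Proposition~\ref{p:HB} to the quadratic form
$\beta(w)+\Delta(g,k)-\frac14\|w-\sigma\mu\|^2$ and the seminorms $L\|w\|$ and $|k|_q$. By
its bound, the resulting bilinear form depends only on the component $w$ of its first
argument and the component $k$ of its second. We thus have a bilinear $s$ with
$|s(w,k)|\le L\|w\|\,|k|_q$ such that the quadratic form
\[
  \Phi(w,g,k):=\tfrac14\|w-\sigma\mu\|^2-\Delta(g,k)+s(w,k)-\beta(w)
\]
is nonnegative on $E$.

By \eqref{e:polar}, $\Phi(0,g,k)=\frac14\|\tau\mu\|^2+q(g)$. Hence
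$(0,g,k)\mapsto-\frac12\tau\mu$ is a linear contraction from a subspace of $(E,\Phi^{1/2})$
into $X$. Extend it to a contraction on $E$, using continuity and orthogonal projection in
the Hilbert space associated with $\Phi$. This gives a linear map $T:X\to X$ with
\[
  \tfrac14\|Tw-\tau\mu\|^2\le\Phi(w,g,k).
\]
Put $m(w):=\frac12(w+Tw,\,w-Tw)$. Then $\sigma m(w)=w$ and $\tau m(w)=Tw$, so
\eqref{e:polar} yields
\[
  q(m(w)-\mu)\ge\Delta(g,k)-s(w,k)+\beta(w).
\]
By \eqref{e:key}, this says that $q(m(w)-g)-\beta(w)\ge\omega(m(w),k)-s(w,k)$. The right
side is linear in $k$ and the left side does not depend on $k$. So the right side is zero,
and both remaining assertions follow.
\end{proof}

\subsection{$3^*$-monotone extensions}

The necessity of \eqref{e:S} requires neither a linear extension nor an inner product.

\begin{proposition}\label{p:S}
If a linear relation on a Banach space has an extension $M$ that is maximal monotone,
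$3^*$-monotone and strictly monotone, then it satisfies \eqref{e:S}.
\end{proposition}
\begin{proof}
Let $x$ be a limit as in \eqref{e:S}. By Proposition~\ref{p:qb}(i), $\ip{x}{y^*}=0$ for all
$y^*\in\ran M$. Hence $\ip{y-x}{y^*}=\ip{y}{y^*}\ge0$ for all $(y,y^*)\in\gra M$, and
maximality gives $(x,0)\in\gra M$. Since also $(0,0)\in\gra M$, strict monotonicity gives
$x=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $M$ be a maximal monotone and $3^*$-monotone linear extension of $A$. Its graph is a
Banach space under the norm $\|\sigma m\|$, which is equivalent there to the norm of
$X\times X$. By Proposition~\ref{p:qb}(i), the continuous functionals $\omega(\cdot,k)$
with $k\in\gra A$ and $|k|_q\le1$ are pointwise bounded on $\gra M$. The uniform
boundedness principle gives a $C$ with $|\omega(m,k)|\le C\|\sigma m\|\,|k|_q$. Given
$g,k\in\gra A$, use Fact~\ref{f:minty} to choose $m\in\gra M$ with
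$\sigma m=\sigma\mu(g,k)$. Then $q(m-\mu(g,k))\le0\le q(m-g)$, so \eqref{e:key} gives
$\Delta(g,k)\le\omega(m,k)$. This proves \eqref{e:E2}. The necessity of \eqref{e:S} in the
second statement is Proposition~\ref{p:S}.

Conversely, assume \eqref{e:E2} and let $L:=2C^2+2C+1$. For $w\in X$ and $g,k\in\gra A$ we
abbreviate
\[
  \mu=\mu(g,k),\qquad\Delta=\Delta(g,k),\qquad z=\sigma\mu,\qquad r=\|w-z\|,\qquad
  \delta=|k|_q .
\]

\emph{Step 1: a first extension.} We show that
\begin{equation}\label{e:step1}
  \Psi_L\ge0\ \text{ always},\qquad\Psi_L\ge r^2/8\ \text{ if }\delta\le\|w\| .
\end{equation}
By \eqref{e:E2}, $\Delta\le C\|w\|\delta+Cr\delta$. If $\delta\le\|w\|$, then
$Cr\delta\le r^2/8+2C^2\|w\|\delta$, which gives the second claim. If $r\ge4C\delta$, then
$Cr\delta\le r^2/4$, and so $\Psi_L\ge0$. In the remaining case
$\|z\|\le\|w\|+r\le(4C+1)\delta\le2L\delta$. Since $\Delta\le q(\mu)\le\frac14\|z\|^2$, we
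then have
\[
  \tfrac14r^2\ge\tfrac14\|z\|^2-\tfrac12\|w\|\|z\|\ge\Delta-L\|w\|\delta .
\]
This proves \eqref{e:step1}. Let $m_1$ be given by Proposition~\ref{p:select} with
$\beta=0$. Its range is the graph of a maximal monotone linear extension $M_1$ of $A$.

\emph{Step 2: a second extension.} Write $m_1=m_1(w)=(x_1,x_1^*)$ and define
\begin{align*}
  \rho(w)&:=\inf_{h=(a,a^*)\in\gra A}\bigl\{\|x_1-a\|^2+q(m_1-h)\bigr\},\\
  \rho'(w)&:=\inf_{h=(a,a^*)\in\gra A}\bigl\{\|x_1^*-a^*\|^2+q(m_1-h)\bigr\}.
\end{align*}
Each is the squared distance from $m_1(w)$ to the subspace $\gra A$ for a Hilbertian
seminorm on $\gra M_1$. Hence each is a nonnegative quadratic form in $w$. We claim that
\begin{equation}\label{e:step2}
  \rho(w)+\rho'(w)\le8\,\Psi_{L+1}(w,g,k)=8\,\Psi_L(w,g,k)+8\|w\|\delta .
\end{equation}
The choice $h=0$ gives $\rho(w)+\rho'(w)\le\|w\|^2$, which settles the case $\delta>\|w\|$.
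Let $\delta\le\|w\|$. By \eqref{e:key} and \eqref{e:polar},
\[
  \Psi_L=\tfrac14\|\tau(m_1-\mu)\|^2+q(m_1-g)+\bigl(L\|w\|\delta-\omega(m_1,k)\bigr),
\]
and all three terms are nonnegative. Take $h=g-k$ in $\rho$ and $h=g+k$ in $\rho'$. The two
differences $x_1-a$ and $x_1^*-a^*$ are then the components of $m_1-\mu$. The parallelogram
law and \eqref{e:step1} give
\begin{align*}
  \rho(w)+\rho'(w)&\le\tfrac12r^2+\tfrac12\|\tau(m_1-\mu)\|^2+2q(m_1-g)+2\delta^2\\
  &\le4\Psi_L+2\Psi_L+2\|w\|\delta .
\end{align*}
This proves \eqref{e:step2}. Let $m_2$ be given by Proposition~\ref{p:select} with the
constant $L+1$ and with $\beta=(\rho+\rho')/8$.

\emph{Step 3: the average.} Put $m:=\frac12(m_1+m_2)$. Suppress the argument $w$ and write
$m=(x,x^*)$. Since $\sigma m_1=\sigma m=w$, we have $m_1-m=(u,-u)$ for some $u\in X$. The
parallelogram law for $q$ gives, for all $g\in\gra A$,
\[
  2q(m-g)=q(m_1-g)+q(m_2-g)+2\|u\|^2 .
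\]
So $m$ satisfies \eqref{e:param}, and its range is the graph of a maximal monotone linear
extension $M$ of $A$. Taking $g=0$,
\begin{equation}\label{e:gain}
  2q(m)\ge q(m_1)+\tfrac18\bigl(\rho(w)+\rho'(w)\bigr)+2\|u\|^2 .
\end{equation}
In particular $\|u\|\le|m|_q$, $|m_1|_q\le2|m|_q$ and $\rho'(w)^{1/2}\le4|m|_q$.

Fix a point $m(w_0)=(v,v^*)$ of $\gra M$. The bounds for $m_1$ and $m_2$ in
Proposition~\ref{p:select} show that $\omega(m(w_0),\cdot)$ is $q$-bounded on $\gra A$.
Together with \eqref{e:CS} for $M$, this gives a $K\ge\|v\|$ such that
$|\ip{v}{a^*}|\le K|h|_q$ for all $h=(a,a^*)\in\gra A$. For every $w$ and every such $h$,
\[
  |\ip{v}{x^*}|\le K\bigl(\|x^*-a^*\|+|h|_q\bigr)
  \le K\bigl(\|u\|+|m_1|_q+\|x_1^*-a^*\|+|m_1-h|_q\bigr).
\]
Taking the infimum over $h$,
\[
  |\ip{v}{x^*}|\le K\bigl(\|u\|+|m_1|_q+2\rho'(w)^{1/2}\bigr)\le11K\,|m|_q .
\]
By Proposition~\ref{p:qb}(ii), $M$ is $3^*$-monotone.

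Finally, assume \eqref{e:S} and let $q(m(w))=0$. By \eqref{e:gain}, $x=x_1$, $q(m_1)=0$ and
$\rho(w)=0$. So there are $h_n=(a_n,a_n^*)\in\gra A$ with $a_n\to x$ and
$|h_n|_q\le|m_1|_q+|m_1-h_n|_q\to0$. Hence $x=0$, and $M$ is strictly monotone.
\end{proof}

In particular, a maximal monotone linear relation is $3^*$-monotone if and only if it
satisfies \eqref{e:E}. For bounded operators, \eqref{e:E} is therefore equivalent to the
inequality of Br\'ezis and Haraux quoted in the introduction.

\subsection{The remaining classes}

Two classical constructions complete the picture. The first extends the Cayley transform of
$A$ by zero; see Phillips \cite{Phillips}.

\begin{proposition}\label{p:central}
If $A$ is closed, it has a maximal monotone linear extension $M$ with $N_M=N_A$. If $A$ is
paramonotone or strictly monotone, then so is $M$.
\end{proposition}
\begin{proof}
On $\gra A$ we have $\|x+x^*\|^2\ge\|x\|^2+\|x^*\|^2$, so $Z:=\ran(\Id+A)$ is closed. Put
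$\gra M:=\gra A+\{(u,u):u\in Z^\perp\}$. Then $q(g+(u,u))=q(g)+\|u\|^2$ and
$\ran(\Id+M)=X$.
\end{proof}

The second is the Friedrichs extension \cite[Chapter~VI]{Kato}, in the form given by Arendt
and ter Elst \cite{AtE}.

\begin{proposition}\label{p:fried}
If $A$ is $3$-cyclic monotone, it has a maximal monotone linear extension $F$ of the same
order. The order of $F^*$ is at least that of $A$. If \eqref{e:S} holds, then $F$ is
strictly monotone.
\end{proposition}
\begin{proof}
For $(x,x^*)\in\gra A$ and $y\in\dom A$ put $b(x,y):=\ip{y}{x^*}$. This is well defined,
since $A0\perp\dom A$ by \eqref{e:CS}. Let $V$ be the completion of $\dom A$ in the norm
$(\|x\|^2+b(x,x))^{1/2}$. The inclusion extends to a bounded map $j:V\to X$, and $b$
extends to a bounded form on $V$ by \eqref{e:sector}. Let
\[
  \gra F:=\{(jv,x^*):v\in V,\ b(v,v')=\ip{jv'}{x^*}\text{ for all }v'\in V\},
\]
and define $F'$ in the same way from $b(v',v)$. Then $F$ extends $A$, and $F^*$ extends
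$F'$.

The cyclic sums for $F$ and $F'$ are $\sum_i b(v_i,v_i-v_{i+1})$ and
$\sum_i b(v_i,v_i-v_{i-1})$. By density, both relations are $n$-cyclic monotone whenever
$A$ is. An extension cannot have a higher order than $A$, so $F$ has the same order. The
Lax--Milgram theorem, applied to $b(v,v')+\ip{jv}{jv'}$ and its transpose, shows that
$\Id+F$ and $\Id+F'$ are surjective. By Fact~\ref{f:minty}, $F$ and $F'$ are maximal
monotone and $F^*=F'$. Lastly, if $\ip{jv}{x^*}=b(v,v)=0$, then approximating $v$ from
$\dom A$ exhibits $jv$ as a limit of the kind in \eqref{e:S}.
\end{proof}

These results are collected in Table~\ref{table:ext}. The first two rows follow from
Proposition~\ref{p:central}, since maximal monotone operators are closed. By
Fact~\ref{f:impl}, the extensions in every row are paramonotone, and no other combination
of classes needs to be considered.

\begin{table}[!ht]
\caption{Maximal monotone linear extensions of a monotone linear relation $A$ in Hilbert
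space. Here $n$CM means $n$-cyclic monotone, with $n\ge3$.}
\label{table:ext}
\centering
\begin{tabular}{l|l|l}
Required classes&Necessary and sufficient condition&Reference\\ \hline
PM&$A$ has a closed PM linear extension&Proposition~\ref{p:central}\\
SM&the closure of $A$ is SM&Proposition~\ref{p:central}\\
3*&\eqref{e:E}&Theorem~\ref{t:main}\\
SM, 3*&\eqref{e:E} and \eqref{e:S}&Theorem~\ref{t:main}\\
$n$CM&$A$ is $n$CM&Proposition~\ref{p:fried}\\
SM, $n$CM&$A$ is $n$CM and satisfies \eqref{e:S}&Propositions~\ref{p:S}, \ref{p:fried}\\
\hline
\end{tabular}
\end{table}

\section{Monotone classes lost under maximal extension}\label{s:lost}

We now show that neither \eqref{e:E} nor \eqref{e:S} follows from the classes to which a
closed linear relation belongs. In both examples $X$ is any infinite dimensional Banach
space, with the coordinates of Section~\ref{s:prelim}.

\begin{example}\label{ex:main}
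Relabel the basic sequence by $\ZZ$. Let $\gra A$ consist of those $(x,x^*)\in Y\times X^*$
for which there is a real sequence $(u_n)_{n\in\ZZ}$ with
\[
  (x_n,x_n^*)=\begin{cases}
    \bigl(2^{-n}u_n,\ 2^{n}(u_n-u_{n-1})\bigr),&n\ge1,\\
    (u_0,\ u_0),&n=0,\\
    \bigl(2^{-n}(u_n-u_{n+1}),\ 2^{n}u_n\bigr),&n\le-1,
  \end{cases}
  \qquad\lim_{n\to-\infty}u_n=\lim_{n\to+\infty}u_n .
\]
Then $A$ is a closed linear relation with code $11001$, and no $3^*$-monotone extension of
$A$, linear or not, is maximal monotone.
\end{example}
\begin{proof}
Put $d_n:=u_n-u_{n-1}$. Then $u_0=x_0$, $d_n=2^{-n}x_n^*$ for $n\ge1$, and
$d_{n+1}=-2^nx_n$ for $n\le-1$. These formulas define each $u_n$, and both limits, as
continuous linear functionals on $Y\times X^*$. Hence $A$ is a closed linear relation. If
$u_\infty$ is the common limit, then $d_n$ and $u_n-u_\infty$ are $O(2^{-|n|})$, and
$\sum_n d_n=0$.

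Let $g=(x,x^*)$ and $k=(y,y^*)$ in $\gra A$ come from sequences $u$ and $u'$. By
\eqref{e:coord} and summation by parts over $n\le0$,
\begin{align}
  \ip{x}{y^*}&=\sum_{n\ge1}u_nd_n'+u_0u_0'+\sum_{n\le-1}(u_n-u_{n+1})u_n'\notag\\
  &=u_\infty u_\infty'+\sum_{n\in\ZZ}u_nd_n'
   =u_\infty u_\infty'+\sum_{n\in\ZZ}(u_n-u_\infty)d_n' .\label{e:form}
\end{align}
Since $2u_nd_n=d_n^2+u_n^2-u_{n-1}^2$, it follows that
\begin{equation}\label{e:energy}
  q(g)=u_\infty^2+\tfrac12\sum_{n\in\ZZ}d_n^2 .
\end{equation}
So $A$ is strictly monotone. As $(u_n-u_\infty)$ is square summable, \eqref{e:form} is a
$q$-bounded functional of $k$, and $A$ is $3^*$-monotone by Proposition~\ref{p:qb}.

For $N\ge1$, let $h_N^+,h_N^-\in\gra A$ come from the sequences
\[
  u_n^+=1-\frac{n-1}{N}\quad(1\le n\le N),\qquad u_n^-=-1-\frac nN\quad(-N\le n\le0),
\]
with all other terms zero. Each has $d_1=1$, and $N$ further nonzero differences, equal to
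$-1/N$. These lie to the right of the index $1$ for $u^+$ and to its left for $u^-$. Put
$g_N:=\frac12(h_N^-+h_N^+)$ and $k_N:=\frac12(h_N^--h_N^+)$. By \eqref{e:energy},
\[
  q(g_N)=\frac12+\frac1{4N},\qquad q(k_N)=\frac1{4N}.
\]
The point $\mu(g_N,k_N)$ consists of the first component of $h_N^+$ and the second
component of $h_N^-$. It converges in norm to
\[
  p:=\Bigl(\,\sum_{n\ge1}2^{-n}e_n,\ \ 2e_1^*-\sum_{n\le0}2^ne_n^*\Bigr),
  \qquad\text{and}\qquad q(p)=1 .
\]
Therefore $\Delta(g_N,k_N)\to\frac12$. It follows that $\omega(g_N,k_N)\to\frac12$ while
$|g_N|_q|k_N|_q\to0$, so by \eqref{e:sector} $A$ is not $3$-cyclic monotone.

Let $M$ be any $3^*$-monotone extension of $A$, and let $m\in\gra M$. Then $q(m-g_N)\ge0$,
and $\omega(m,k_N)\to0$ by Proposition~\ref{p:qb}(i). Passing to the limit in \eqref{e:key}
gives
\[
  q(m-p)\ge\tfrac12\qquad\text{for all } m\in\gra M .
\]
Thus $p$ is monotonically related to $M$ and does not lie in $\gra M$. So $M$ is not
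maximal monotone. This applies in particular to $M=A$.
\end{proof}

\begin{remark}
For $X=\ell^2(\ZZ)$ with its standard basis, this relation is only one dimension short of
being maximal monotone. Indeed, let $y\perp\ran(\Id+A)$. Testing with the unit sequences
$u$ gives $y_0=y_1+y_{-1}$ and $2^{n+1}y_{\pm(n+1)}=(2^n+2^{-n})y_{\pm n}$ for $n\ge1$, so
$y$ is determined by $y_1$ and $y_{-1}$. The solution with $y_1=y_{-1}=1$ has positive
entries, and is excluded by testing with $u\equiv1$. Hence the closed proper subspace
$\ran(\Id+A)$ has codimension one, and every proper monotone linear extension of $A$ is
maximal monotone. So $A$ is maximal among $3^*$-monotone linear relations without being
maximal monotone. By Proposition~\ref{p:fried}, this has no analogue for $n$-cyclic
monotone linear relations in Hilbert space.
\end{remark}

\begin{example}\label{ex:strict}
Label the basic sequence by $n\ge0$. Let $\gra A$ consist of those $(x,x^*)\in Y\times X^*$
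with
\[
  x_0^*=0,\qquad x_n^*=4^nx_n\quad(n\ge1),\qquad x_0=\sum_{n\ge1}2^{-n}x_n^* .
\]
Then $A$ is a closed linear relation with code $11101$ and order $\infty$, and no maximal
monotone extension of $A$ is both strictly monotone and $3^*$-monotone.
\end{example}
\begin{proof}
The defining conditions are continuous and linear. On $\gra A$ we have
$\ip{x}{y^*}=\sum_{n\ge1}4^nx_ny_n$, so $A$ is strictly monotone and $\omega$ vanishes. Take
$x_0=1$, $x_n=2^{-n}/N$ for $1\le n\le N$, and $x_n=0$ for $n>N$. This defines a point of
$\gra A$ with $\|x-e_0\|\le1/N$ and $\ip{x}{x^*}=1/N$. So \eqref{e:S} fails, and
Proposition~\ref{p:S} applies. In particular $A$ is not maximal monotone.
\end{proof}

Say that an extension \emph{keeps the classes} of $A$ if it has the same order as $A$ and
lies in each of the five classes that contain $A$. Nine codes in Table~\ref{table:codes}
belong to relations that are not maximal monotone, and they divide as follows.

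\begin{theorem}\label{t:keep}
\begin{enumerate}
\item[(i)] Let $A$ be a closed monotone linear relation on a Hilbert space $X$. If
  $\dim X<\infty$, or if the code of $A$ is $00000$, $10000$, $11000$, $00101$ or $10101$,
  then some maximal monotone linear extension keeps the classes of $A$.
\item[(ii)] For each of the codes $00001$, $10001$, $11001$ and $11101$, every infinite
  dimensional Banach space carries a closed linear relation with that code whose classes
  are kept by no maximal monotone extension, linear or not.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) If $\dim X<\infty$, use the extension $x\mapsto Ax+(\dom A)^\perp$ of
\cite[Corollary~5.6]{Edwards}. Its graph has dimension $\dim X$, so it is maximal monotone.
It has the same domain and the same pairings $\ip{y}{x^*}$ as $A$, so it keeps the classes.
In general, use Proposition~\ref{p:central} for the first three codes, where the order is
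$2$. For the last two use Proposition~\ref{p:fried} and Fact~\ref{f:impl}.

(ii) Examples~\ref{ex:main} and~\ref{ex:strict} give $11001$ and $11101$. For the other
codes, place the relation $A$ of Example~\ref{ex:main} on a closed subspace of codimension
one or two. The products $A\times\mathbf 0$ and $A\times P$ have codes $10001$ and $00001$.
Their graphs contain $g_N$ and $k_N$, completed by zero coordinates, so the last paragraph
of the proof of Example~\ref{ex:main} applies to them unchanged.
\end{proof}

\section{Monotone classes of the adjoint}\label{s:adj}

For a maximal monotone linear relation on a Hilbert space, paramonotonicity passes to the
adjoint \cite[Proposition~4.4]{BWY}. So does $3^*$-monotonicity if the domain is closed
\cite[Corollary~4.2]{BWY}. Without that assumption the answer is as follows.

\begin{theorem}\label{t:adj}
Let $A$ be a maximal monotone linear relation on a Hilbert space $X$. Then $A$ and $A^*$
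have the same order. Either their codes are equal, or they form one of the pairs
\[
  \{11011,\ 11010\},\qquad\{10011,\ 10010\}.
\]
Both pairs occur if $\dim X=\infty$, and neither occurs if $\dim X<\infty$.
\end{theorem}
\begin{proof}
By Fact~\ref{f:minty}, $A^*$ is maximal monotone, and $A^{**}=A$. If $(y,y^*)\in N_A$, then
\eqref{e:CS} gives $(y,-y^*)\in\gra A^*$. By symmetry,
$N_{A^*}=\{(y,-y^*):(y,y^*)\in N_A\}$, so the digits PM and SM agree. If $A$ is $3$-cyclic
monotone, then $F=A$ in Proposition~\ref{p:fried}, so the order of $A^*$ is at least that
of $A$. By symmetry the orders are equal. Only the last digit can differ, and by
Fact~\ref{f:impl} this requires both relations to be paramonotone and not $3$-cyclic
monotone. This leaves the two pairs above, which Theorem~\ref{t:codes} excludes in finite
dimensions.

Let $\dim X=\infty$, and take $A$ and $B$ from Example~\ref{ex:AB}. By \eqref{e:coord},
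$A^*$ extends $B$. Since $A^*$ is monotone and $B$ is maximal monotone, $A^*=B$. This gives
the first pair. The second is given by $A\times\mathbf 0$ and its adjoint $B\times\mathbf 0$.
\end{proof}

On $\ell^2$ with its standard basis, the relations in this proof are single-valued, densely
defined and block diagonal.

\section{Summary}

The codes and orders of the monotone linear relations on a Banach space depend only on its
dimension, and all infinite dimensional spaces behave alike. In Hilbert space,
Table~\ref{table:ext} decides which classes a maximal monotone linear extension of a given
linear relation can have. For closed linear relations there, para-, strict and $n$-cyclic
monotonicity can each be kept in such an extension, while $3^*$-monotonicity can be kept
exactly when \eqref{e:E} holds. It is also the only one of the five properties that a
maximal monotone linear relation can lose in passing to its adjoint.

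The examples of Section~\ref{s:lost} exclude nonlinear extensions as well, but
Theorem~\ref{t:main} concerns linear ones. We do not know whether a linear relation that
violates \eqref{e:E} can have a nonlinear extension that is maximal monotone and
$3^*$-monotone.

\begin{thebibliography}{99}

\bibitem{AK} F.~Albiac and N.~J. Kalton.
\emph{Topics in Banach Space Theory}. Springer, 2006.

\bibitem{AtE} W.~Arendt and A.~F.~M. ter Elst.
Sectorial forms and degenerate differential operators.
\emph{J. Operator Theory}, 67:33--72, 2012.

\bibitem{Asplund} E.~Asplund.
A monotone convergence theorem for sequences of nonlinear mappings.
In \emph{Nonlinear Functional Analysis}, Proc. Sympos. Pure Math. 18, Part 1, pages 1--9.
Amer. Math. Soc., 1970.

\bibitem{BBBRW} S.~Bartz, H.~H. Bauschke, J.~M. Borwein, S.~Reich, and X.~Wang.
Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative.
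\emph{Nonlinear Anal.}, 66:1198--1223, 2007.

\bibitem{BWY} H.~H. Bauschke, X.~Wang, and L.~Yao.
Rectangularity and paramonotonicity of maximally monotone operators.
\emph{Optimization}, 63:487--504, 2014. Numbering as in arXiv:1201.4220.

\bibitem{BB} H.~Br\'ezis and F.~E. Browder.
Linear maximal monotone operators and singular nonlinear integral equations of Hammerstein
type. In \emph{Nonlinear Analysis}, pages 31--42. Academic Press, 1978.

\bibitem{BH} H.~Br\'ezis and A.~Haraux.
Image d'une somme d'op\'erateurs monotones et applications.
\emph{Israel J. Math.}, 23:165--186, 1976.

\bibitem{CIZ} Y.~Censor, A.~N. Iusem, and S.~A. Zenios.
An interior point method with Bregman functions for the variational inequality problem with
paramonotone operators. \emph{Math. Programming}, 81:373--400, 1998.

\bibitem{Edwards} M.~Edwards.
Five classes of monotone linear relations and operators. arXiv:1211.1048, 2012.

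\bibitem{Thesis} M.~R. Edwards.
\emph{On monotone operator classes and the Borwein--Wiersma decomposition: with
demonstrations using low dimensional examples and the construction of decompositions}.
Thesis, University of British Columbia, 2013.

\bibitem{FC} C.~A. Fuchs and C.~M. Caves.
Mathematical techniques for quantum communication theory.
\emph{Open Syst. Inf. Dyn.}, 3:345--356, 1995. arXiv:quant-ph/9604001.

\bibitem{Kato} T.~Kato.
\emph{Perturbation Theory for Linear Operators}. Second edition, Springer, 1976.

\bibitem{Minty} G.~J. Minty.
Monotone (nonlinear) operators in Hilbert space.
\emph{Duke Math. J.}, 29:341--346, 1962.

\bibitem{Phillips} R.~S. Phillips.
Dissipative operators and hyperbolic systems of partial differential equations.
\emph{Trans. Amer. Math. Soc.}, 90:193--254, 1959.

\bibitem{WY} X.~Wang and L.~Yao.
Maximally monotone linear subspace extensions of monotone subspaces: explicit constructions
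and characterizations. arXiv:1103.1409, 2011.

\end{thebibliography}

\end{document}
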